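# Sorting from Counterexamples with Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear utility ranks $n$ items with known feature vectors in $\mathbb R^d$. A learner repeatedly guesses the ranking, and each wrong guess is answered with one misordered pair. Alon, Moran and Moran (2026) left open a factor of $d$ in the number of guesses required. We close this gap. For every fixed $\varepsilon>0$ and all $n\ge d^{2+\varepsilon}$, the optimal number is $\Theta(d^2\log n+dk)$, where $k$ bounds the number of untruthful answers. The new ingredient is a lower bound of $\Omega(d^2\log n)$, which holds for truthful answers and for randomized learners that may guess any permutation. The exponent $2$ in the condition on $n$ cannot be lowered. The same construction gives a tight bound for learning halfspaces on a finite set with proper equivalence queries.

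## 1 Introduction

In sorting from counterexamples, a learner looks for an unknown ranking of $n$ items by proposing complete rankings. A teacher answers each wrong proposal with a pair that is out of order, and may choose the least helpful such pair. The learner wants to reach the correct ranking after few counterexamples.

This is the equivalence query model of Angluin (1988), applied to rankings. It describes a user who corrects a displayed list one pair at a time. Emamjomeh-Zadeh and Kempe (2017) showed that $\Theta(n\log n)$ queries are optimal when the returned pair must be adjacent in the guess. Alon, Moran and Moran (2026) allowed arbitrary pairs, up to $k$ of which may be untruthful.

Features make the problem smaller. If the items are points in $\mathbb R^d$ ranked by a linear utility, there are at most $n^{2d}$ possible rankings. Counts of this kind have been used for active ranking (Jamieson and Nowak, 2011) and for dueling bandits (Chen and Frazier, 2016). The halving algorithm (Littlestone, 1988) would need only $O(d\log n)$ counterexamples, but its pairwise majority votes can contain cycles, so they do not form a legal guess. For these geometric rankings, Alon, Moran and Moran determined the dependence on $k$. Their bounds on the noiseless term differ by a factor of $d$, the gap between $d\log n$ and $d^2\log n$, and they left this gap as an open question.

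We show that $d^2\log n$ is the correct order whenever $n\ge d^{2+\varepsilon}$. Requiring guesses to be transitive therefore costs a full factor of $d$. Neither randomization nor guesses outside the geometric class avoid this cost. For all $n$ and $d$, we show that the noiseless complexity is $\min\{n,d^2\}$ up to factors polylogarithmic in $n$.

Our teacher makes the learner carry out a separate binary search in each of many blocks of coordinates, although only one block matters. A similar device appears in the lower bound of Basu and Oertel (2017) for mixed-integer convex optimization. Here it must be combined with two further properties. The blocks that did not matter can be used again, and the whole construction is enforced by cycles among a small number of items.

Section 2 defines the model. Section 3 gives the construction, and Section 4 proves the lower bound. Section 5 adds untruthful answers and the matching upper bound. Section 6 treats halfspaces.

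## 2 Problem Formulation

There are $n\ge2$ items with known, distinct feature vectors $x_1,\dots,x_n\in\mathbb R^d$, where $d\ge2$. A vector $\theta\in\mathbb R^d$ is *generic* if the utilities $\theta\cdot x_i$ are distinct. It then ranks the items, with larger utility placed higher. The generic vectors that give the same ranking form a *cell*. The cells are the regions cut out by $\binom n2$ hyperplanes, so there are at most $(\binom n2+1)^d\le n^{2d}$ of them.

A generic target $\theta$ is fixed before the interaction. In each round, the learner guesses an arbitrary linear order of the items. The teacher then does one of two things.

- It confirms the guess and ends the interaction. This is allowed only if the guess is correct.
- It returns a *counterexample* $(i,j)$, where the guess places $i$ above $j$. This asserts that $\theta\cdot x_i<\theta\cdot x_j$.

At most $k$ assertions may be false, and a false one may be made even when the guess is correct. The teacher sees the guesses but not the learner's coins. The *cost* is the number of counterexamples returned.

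For given feature vectors, consider the smallest expected cost that a randomized learner knowing $k$ can guarantee against every target and teacher. Let $Q(n,d,k)$ be the supremum of this quantity over feature vectors. Lower bounds on $Q$ apply in particular to deterministic learners.

We write $[b]=\{1,\dots,b\}$, use $\mathbf e_i$ for standard basis vectors, and take $\log$ to base 2.

## 3 The *Hidden Block* (HB) Construction

Every ranking contradicts at least one link of any directed cycle of items. A teacher can therefore prepare a cycle and let the guess determine which link to consider. We first formalize this as a game that can be nested.

**Definition 3.1.** A *chain game* of dimension $m$ and size $N$ has a list $a_0,\dots,a_N\in\mathbb R^m$ with $a_0=a_N=0$, a hidden random seed $\omega$ taking finitely many values, and a vector $\theta(\omega)\in\mathbb R^m$.

At each step, the game displays a *chain* $0=p_0<p_1<\dots<p_r=N$, determined by the history of earlier picks and replies. A player picks one *link* $(p_{i-1},p_i)$. The reply is a function of the seed, the history and the pick. It accepts or rejects the link, says whether the game has finished, and may contain further information. We require:

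- **(G1)** Every accepted link $(p,p')$ satisfies $\theta(\omega)\cdot a_p<\theta(\omega)\cdot a_{p'}$.
- **(G2)** Given any possible history and any pick, the link is accepted with probability at least $1/2$.

The game has *hardness* $h$ if, in addition:

- **(G3)** Every player satisfies $\mathbb E[\text{number of steps}]\ge h\cdot P(\text{the game finishes})$.

Players may use coins independent of $\omega$ and may quit at any time. A play may be infinite.

Our starting point is the *binary search game* of depth $q\ge1$. Let $N=2^q$ and $a_v=(-v,1)$ for $0<v<N$. The seed $y$ is uniform on $\{\frac12,\frac32,\dots,N-\frac12\}$, and $\theta=(1,y)$.

The game maintains an interval containing $y$, initially $(0,N)$. It displays the chain $0<v<N$, where $v$ is the midpoint of the interval. It accepts $(0,v)$ exactly when $y>v$, and accepts $(v,N)$ exactly when $y<v$. Either reply reveals which half contains $y$, and that half becomes the new interval. The game finishes after $q$ steps. Since $\theta\cdot a_v=y-v$ and both halves are equally likely, this is a chain game of dimension $2$, size $2^q$ and hardness $q$.

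The construction runs many copies of a game in successive phases. The next object provides the coordinates that join these copies into one cycle.

**Definition 3.2.** Let $b$ be a positive multiple of $4$. A *selector* for $b$ blocks, of dimension $\sigma$, consists of $F$ *frames* and a rule. Each frame $f$ has a phase number $t(f)\in[b/4]$ and vectors $s_j^f,\mu_j^f\in\mathbb R^\sigma$ for $j\in[b]$.

For $t=1,\dots,b/4$, the rule receives arbitrary earlier choices $j_1\in J_1,\dots,j_{t-1}\in J_{t-1}$. It returns a frame $f_t$ with phase number $t$ and a set $J_t\subseteq[b]\setminus\{j_1,\dots,j_{t-1}\}$ of size $b/2$, such that:

- **(S1)** $s_j^{f_t}\cdot\mu_i^{f_t}=\mathbf 1\{j\le i\}$ for all $i,j\in J_t$.
- **(S2)** $s_j^{f_t}\cdot\mu_{j_\tau}^{f_\tau}=0$ for all $j\in J_t$ and $\tau<t$.

Given a chain game $G$ of dimension $m$ and size $N$, and a selector, we define a game $\mathrm{HB}(G)$ in the space
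$$(\mathbb R^m)^b\times\mathbb R^\sigma\times\mathbb R^{b/4}.$$
For $a\in\mathbb R^m$, let $a^{(j)}\in(\mathbb R^m)^b$ equal $a$ in block $j$ and zero elsewhere. For each frame $f$, block $j\in[b]$ and position $0\le p<N$, put
$$z(f,j,p)=\big(a_p^{(j)},\ s_j^f,\ c(j,p)\,\mathbf e_{t(f)}\big),\qquad c(j,p)=(j-b-1)N+p. \tag{1}$$
The numbers $c(j,p)$ lie in $[-bN,-1]$ and increase strictly in the lexicographic order of $(j,p)$. The list of $\mathrm{HB}(G)$ consists of a zero vector, then all $z(f,j,p)$ in lexicographic order, then a zero vector.

The seed has independent components: a uniform $\rho_t\in[b/2]$ for each phase $t$, and a seed $\omega_{t,j}$ of $G$ for each phase $t$ and block $j$. Play follows Algorithm 1.

> **Algorithm 1: Hidden Block (HB).** For $t=1,\dots,b/4$:
>
> **Step 1.** Obtain $f_t$ and $J_t$ from the selector. The *hidden block* $j_t$ is the $\rho_t$-th smallest element of $J_t$. For each $j\in J_t$, start a copy of $G$ with seed $\omega_{t,j}$ and declare block $j$ *open*.
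>
> **Step 2.** Display the chain formed by the two zero vectors and all $z(f_t,j,p)$ for which $j$ is open and $p<N$ lies on the current chain of copy $j$.
>
> **Step 3.** If the player picks the first link, accept it. Any other link starts at some $z(f_t,j,p)$. In that case, pick the link starting at $p$ in copy $j$, report that copy's reply, and accept exactly when the copy accepts.
>
> **Step 4.** If a copy $j$ has just finished, close block $j$ and announce whether $j=j_t$. End the phase if $j_t$ has been closed. Otherwise return to Step 2.
>
> The game finishes when the last phase ends.

Each $j_t$ is revealed when its phase ends, so the displayed chains are determined by the history.

**Choice of selector.** Frames cost items, and selector coordinates cost dimensions. We use two selectors that trade these costs differently.

- The *subset selector* has $\sigma=b$. Its frames are the sets $U\subseteq[b]$ with $|U|<b/4$, and $t(U)=|U|+1$. Its vectors are $\mu_i^U=\mathbf e_i$ and $s_j^U=\sum_{i\ge j,\ i\notin U}\mathbf e_i$.
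- The *dyadic selector* has only one frame per phase. It expresses these suffix sums through dyadic intervals, as in Fenwick (1994), and replaces the coordinates of the intervals on a fixed schedule. Appendix A gives its definition.

## 4 Theoretical Results

The proof rests on one observation: HB multiplies hardness by order $b^2$ while multiplying dimension by about $b$. Each phase makes the player finish order $b$ copies of the inner game, yet uses up only one block. We begin with the parameters of the selectors, which are verified in Appendix A.

**Lemma 1.** *For every positive multiple $b$ of $4$, there is a selector with $\sigma=b$ and $F<2^b$. For $b=2^L$ with $L\ge2$, there is a selector with $\sigma\le2L^2b$ and $F=b/4$.*

The next lemma is the main step.

**Lemma 2.** *If $G$ has dimension $m$, size $N$ and hardness $h$, then $\mathrm{HB}(G)$ is a chain game of dimension $bm+\sigma+b/4$, size $FbN+1$ and hardness $b^2h/32$.*

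*Proof.* The dimension and size follow from the definition. We define the target and check (G1)–(G3).

**The target and (G1).** Fix the seed. It determines every $f_t$, $J_t$ and $j_t$, regardless of the picks. Let $\theta_t=\theta(\omega_{t,j_t})$ be the inner target of the hidden block in phase $t$, and let $H=bN+1$.

Choose $\Lambda>0$ so large that $\Lambda\,\theta_t\cdot(a_{p'}-a_p)>2H$ whenever $\theta_t\cdot(a_{p'}-a_p)>0$. This is possible because there are finitely many triples $(t,p,p')$. Define
$$w_t=\big(\Lambda\theta_t^{(j_t)},\ H\mu_{j_t}^{f_t},\ \mathbf e_t\big).$$
By (1) and (S1), every $j\in J_t$ satisfies
$$w_t\cdot z(f_t,j,p)=c(j,p)+H\,\mathbf 1\{j\le j_t\}+\Lambda\,\mathbf 1\{j=j_t\}\,\theta_t\cdot a_p. \tag{2}$$
The sum of the first two terms lies in $(-H,H)$. The third term vanishes when $p=0$.

We claim that the value under $w_t$ increases strictly along every link accepted in phase $t$. Block $j_t$ is open whenever a chain is displayed. There are four cases.

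- *The first link.* It goes from $0$ to $z(f_t,j,0)$, where $j$ is the smallest open block. Since $j\le j_t$, the value at its end is at least $-bN+H=1$.
- *A link from a block $j\ne j_t$ that does not end at the final zero.* It ends in block $j$ or at position $0$ of the next open block $j'$. The third term of (2) vanishes at both ends. The second term is the same at both ends, because $j<j_t$ implies $j'\le j_t$, and $j>j_t$ implies $j'>j_t$. The first term increases.
- *A link from a block $j\ne j_t$ to the final zero.* Here $j$ is the largest open block, so $j>j_t$. The value at the start is $c(j,p)<0$.
- *A link from block $j_t$.* It corresponds to an accepted inner link $(p,p')$. The third term changes by $\Lambda\theta_t\cdot(a_{p'}-a_p)$. This also holds when $p'=N$, since $a_N=0$. By (G1) for $G$ and the choice of $\Lambda$, the change exceeds $2H$. The remaining terms decrease by less than $2H$.

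This proves the claim.

Next, every vector on a chain of phase $t$ is orthogonal to $w_\tau$ for all $\tau<t$. The block components are orthogonal because $j_\tau\notin J_t$. The selector components are orthogonal by (S2). The last components are orthogonal because $\tau\ne t$.

Define the target to be
$$\theta^*=\sum_{t=1}^{b/4}\delta^tw_t.$$
If a link from $z$ to $z'$ can be accepted in phase $t$, then
$$\theta^*\cdot(z'-z)=\delta^t\big(w_t\cdot(z'-z)+O(\delta)\big),\qquad w_t\cdot(z'-z)>0.$$
There are finitely many links, so one sufficiently small $\delta>0$ makes all these differences positive. The resulting $\theta^*$ depends only on the seed and satisfies (G1).

**(G2).** Fix a possible history, including its picks. The seeds that produce it form a product set in the independent components $\rho_t$ and $\omega_{t,j}$. The only restriction on $\omega_{t,j}$ is that it produce the history of its own copy. Hence (G2) for $G$ applies to any link passed to a copy. The first link is always accepted.

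**(G3).** Fix a player, and condition on a history that reaches the start of phase $t$. Consider a *virtual play* of this phase in which every closed block is announced not to be the hidden one. Stop it when the player quits or when $b/4$ blocks have closed. Let $T$ be its number of steps, possibly infinite, and let $Z\le b/4$ be its number of closed blocks.

The virtual play depends only on the player's coins and the inner seeds, so it is independent of $j_t$. Until it stops, it agrees with the real play up to the moment that $j_t$ closes. We use it in three ways.

First, it induces a player for each copy $j$. That player treats the outer player's coins and the other inner seeds as its own coins, and quits if the virtual play never returns to $j$. Applying (G3) to each copy and summing gives
$$\mathbb E[T]\ge h\,\mathbb E[Z]. \tag{3}$$

Second, before any virtual step, fewer than $b/4$ of the $b/2$ blocks have closed. Given the virtual play, that step therefore also occurs in the real phase with probability at least $1/2$. Thus
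$$\mathbb E[\text{real steps in phase }t]\ge\tfrac12\mathbb E[T]. \tag{4}$$

Third, if $Z<b/4$, the real phase ends only if $j_t$ is one of the $Z$ closed blocks. This has conditional probability $2Z/b$. If $Z=b/4$, the conditional probability of ending is at most $1=4Z/b$. Thus
$$P(\text{phase }t\text{ ends})\le 4\,\mathbb E[Z]/b. \tag{5}$$

Combining (3)–(5) and removing the conditioning,
$$\mathbb E[\text{real steps in phase }t]\ \ge\ \frac{bh}{8}\,P(\text{phase }t\text{ ends})\ \ge\ \frac{bh}{8}\,P(\text{the game finishes}).$$
Summing over the $b/4$ phases proves (G3). ∎

One application with the subset selector already gives hardness of order $d^2q$, but it needs exponentially many items. The dyadic selector needs few items, but adds $2L^2$ dimensions per block. That overhead is harmless once the inner game has dimension at least $L^2$. Nesting the construction four times gives the following lemma, whose arithmetic is in Appendix A.

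**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for all integers $d\ge2$ and $q\ge1$, some chain game has dimension at most $d$, size at most $2^qd^2\log^4d$ and hardness $c_0d^2q$.*

It remains to turn a game into a teacher.

**Lemma 4.** *If a chain game has dimension at most $d$, size $N\le n$ and hardness $h$, then $Q(n,d,0)\ge h/2$.*

*Proof.* Pad all vectors with zeros to dimension $d$. Take $a_0,\dots,a_{N-1}$ as items, identify position $N$ with item $0$, and add $n-N$ arbitrary items. Over all seeds, (G1) involves finitely many strict inequalities. We may therefore perturb the items to be distinct, and then perturb each $\theta(\omega)$ to be generic, while preserving (G1).

Draw $\omega$ and fix the target $\theta(\omega)$. Every displayed chain is a directed cycle of items. It is not the single loop $(0,N)$, because (G1) and (G2) exclude that link. Hence every guess places the start of some link above its end.

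On receiving a guess, the teacher picks the first such link. If the link is accepted, the teacher returns it, and (G1) shows that it is a truthful counterexample. If the link is rejected, the teacher repeats with the next chain and the same guess. By (G2), this loop terminates almost surely. Once the game finishes, the teacher answers in any fixed truthful way.

The learner and teacher together form a player that never quits. If the game finishes almost surely, (G3) gives at least $h$ expected steps. Otherwise the expected number of steps is infinite. By (G2), the expected number of accepted links is at least $h/2$, and each is returned as a counterexample. Some fixed seed therefore gives a target and teacher with expected cost at least $h/2$. ∎

Taking $q=\lfloor\log(n/(d^2\log^4d))\rfloor$ in Lemmas 3 and 4 proves our main theorem.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $n\ge2d^2\log^4d$,*
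$$Q(n,d,0)\ \ge\ c\,d^2\log\frac{n}{d^2\log^4d}.$$

## 5 Tight Bounds with Untruthful Counterexamples

The upper bound and the dependence on $k$ are due to Alon, Moran and Moran (2026). We state the forms we need and give short proofs in Appendix A, so that the characterization is self-contained in our model.

**Lemma 6.** *A deterministic learner that does not know $k$, and guesses only rankings induced by linear utilities, has cost at most $(2d+2)(2d\ln n+k\ln2)$. When $k=0$, a deterministic learner with unrestricted guesses has cost $O(n\log n)$.*

**Lemma 7.** *If $n\ge d$, then $Q(n,d,k)\ge dk/4$.*

Together with Theorem 5, these lemmas determine the complexity.

**Theorem 8.** *Fix $\varepsilon>0$. For all $d\ge2$, $n\ge d^{2+\varepsilon}$ and $k\ge0$,*
$$Q(n,d,k)=\Theta(d^2\log n+dk),$$
*with constants depending only on $\varepsilon$. Moreover, for all $n,d\ge2$,*
$$\Omega\big(\min\{d^2,\ n/\log^4n\}\big)\ \le\ Q(n,d,0)\ \le\ O\big(\min\{d^2,n\}\log n\big).$$

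*Proof.* Lemma 6 gives both upper bounds. Lemma 4, applied to binary search of depth one, gives $Q(n,d,0)\ge1/2$ for all $n,d\ge2$.

If $n\ge d^{2+\varepsilon}$, then
$$\log\frac{n}{d^2\log^4d}\ \ge\ \frac{\varepsilon}{2+\varepsilon}\log n-4\log\log n.$$
For $n$ above a threshold depending on $\varepsilon$, Theorem 5 therefore applies and gives $Q(n,d,0)=\Omega(d^2\log n)$. Below the threshold, $d^2\log n$ is bounded and the bound $1/2$ suffices. Since $Q(n,d,k)\ge\max\{Q(n,d,0),dk/4\}$, the first claim follows.

For the second lower bound, let $d'=\min\{d,\lfloor\sqrt{n/2}/\log^2n\rfloor\}$. If $d'\ge2$, apply Theorem 5 in dimension $d'$ and pad with zeros. If $d'<2$, then $n/\log^4n<8$ and the bound $1/2$ again suffices. ∎

The $O(n\log n)$ upper bound shows that the order $d^2\log n$ is impossible when $n=o(d^2)$.

## 6 Interpretation for Halfspaces

A halfspace on a known set of $M$ points in $\mathbb R^d$ can be learned from $O(d\log M)$ counterexamples by halving. If every query must itself be a halfspace, the Helly argument of Lemma 6 gives $O(d^2\log M)$. General bounds with such a Helly-type factor appear in Balcázar et al. (2002) and Hanneke, Livni and Moran (2021).

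The quadratic lower bounds of Maass and Turán (1994) do not show that this factor is necessary. They concern grids with exponentially many points, on which they have order $d\log M$. Our construction shows that it is necessary, already for polynomially many points.

**Corollary 9.** *For $d\ge2$ and $M\ge d^6$, there is a set of at most $M$ points in $\mathbb R^d$ on which every randomized learner with halfspace queries needs $\Omega(d^2\log M)$ expected counterexamples, for some target halfspace and truthful teacher.*

*Proof.* Let $n=\lfloor\sqrt M\rfloor\ge d^3$, and take hard feature vectors from Theorem 8 with $k=0$. Use the points $x_j-x_i$ for $i\ne j$, with target $\{z:\theta\cdot z>0\}$.

Given a query halfspace $\{z:w\cdot z>\beta\}$, submit to the ranking teacher the order of the values $w\cdot x_i$, breaking ties arbitrarily. Suppose the teacher returns $(i,j)$, and put $z=x_j-x_i$. The target contains $z$ and excludes $-z$. The query cannot do both, since $w\cdot z\le w\cdot(-z)$. One of these two points is therefore a counterexample. The halfspace learner thus receives at least as many counterexamples as the induced ranking learner. ∎

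## 7 Conclusion

Sorting from counterexamples with linear utilities takes $\Theta(d^2\log n+dk)$ queries once $n\ge d^{2+\varepsilon}$. Deterministic guesses within the class attain this rate, and randomized unrestricted guesses cannot improve it. We have not optimized the constants. For $n\le d^{2+o(1)}$, our noiseless bounds still differ by logarithmic factors.

## Appendix A

### Proof of Lemma 1

**Subset selector.** In phase $t$, use the frame $U=\{j_1,\dots,j_{t-1}\}$, and let $J_t$ consist of the first $b/2$ blocks outside $U$. Then (S1) holds because $J_t$ avoids $U$, and (S2) holds because $s_j^U$ vanishes on $U$.

**Dyadic selector.** Let $b=2^L$. For each level $\lambda=0,\dots,L$, partition $[b]$ into $2^\lambda$ consecutive intervals of length $b/2^\lambda$.

The binary expansion of $b-j+1$ splits the suffix $\{j,\dots,b\}$ into such intervals, with at most one from each level and with longer intervals further right. If an interval of length $b/2^\lambda$ occurs in this splitting, fewer than $b/2^\lambda$ elements of the suffix lie to its left. Each such interval therefore occurs for at most $b/2^\lambda$ values of $j$.

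Let $u_\lambda=\lceil2^\lambda/(4L)\rceil$. For level $\lambda$, divide the phases into consecutive groups of $u_\lambda$, where the last group may be shorter. Each group receives $2^\lambda$ new coordinates, one per interval of that level. The total dimension is
$$\sigma=\sum_{\lambda=0}^L2^\lambda\left\lceil\frac{b}{4u_\lambda}\right\rceil\le\sum_{\lambda=0}^L(2^\lambda+Lb)\le\big(2+L(L+1)\big)b\le2L^2b.$$

There is one frame for each phase $t$, and it uses the coordinates assigned to that phase. Let $\mu_i^t$ be the indicator of the intervals containing $i$. Let $s_j^t$ be the indicator of the intervals in the splitting of $\{j,\dots,b\}$. Then $s_j^t\cdot\mu_i^t=\mathbf 1\{j\le i\}$, which is (S1).

Call a coordinate of phase $t$ *used* if some $\mu_{j_\tau}^\tau$ with $\tau<t$ is nonzero there. Each phase uses one coordinate per level. At level $\lambda$, at most $u_\lambda-1<2^\lambda/(4L)$ current coordinates are therefore used, and at level $0$ none are. The number of $j$ for which $s_j^t$ meets a used coordinate is less than
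$$\sum_{\lambda=1}^L\frac{2^\lambda}{4L}\cdot\frac b{2^\lambda}=\frac b4.$$
Discard these blocks and the fewer than $b/4$ earlier choices. Let $J_t$ consist of the first $b/2$ remaining blocks. This gives (S2). ∎

### Proof of Lemma 3

For $L\ge2$, let $\ell$ be the least multiple of $4$ with $2^\ell\ge L^2$. Then $\ell\ge4$ and $2^\ell<16L^2$. Put $P_L=\ell^2\,2^\ell\,2^L$.

Start with binary search of depth $q$ and apply HB four times. Lemmas 1 and 2 give the following bounds.

| Selector | Blocks | Dimension afterwards, at most | Size multiplier, at most |
|---|---|---|---|
| subset | $\ell$ | $\ell(2+\frac54)\le4\ell$ | $\ell2^\ell$ |
| subset | $\ell$ | $\ell(4\ell+\frac54)\le5\ell^2$ | $\ell2^\ell$ |
| dyadic | $2^\ell$ | $2^\ell(5\ell^2+2\ell^2+\frac14)\le8\ell^22^\ell$ | $4^\ell$ |
| dyadic | $2^L$ | $2^L(8\ell^22^\ell+2L^2+\frac14)\le9P_L$ | $4^L$ |

The block counts multiply to $P_L$, so the final hardness is $qP_L^2/32^4$. The final size is at most
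$$2^q\,\ell^2\,4^{2\ell}\,4^L=2^qP_L^2\,\frac{4^\ell}{\ell^2}\le16\cdot2^qP_L^2L^4.$$

Suppose $d\ge9P_2$, and choose the largest $L$ with $9P_L\le d$. Then $16P_L^2\le d^2$ and $L\le\log d$, which gives the required size. Increasing $L$ by one increases $\ell$ by at most $4$, so $P_{L+1}\le128P_L$. Hence $P_L\ge d/1152$, which gives the required hardness.

If $d<9P_2$, then $d$ is bounded by an absolute constant. Binary search itself suffices after decreasing $c_0$. ∎

### Proof of Lemma 6

We score each cell by the pairwise feedback, as in Chen and Frazier (2016), and convert scores to weights as in Littlestone and Warmuth (1994). A cell that contradicts $r$ of the counterexamples so far has weight $2^{-r}$.

Call $(i,j)$ *heavy* if the cells ranking $j$ above $i$ carry more than a $d/(d+1)$ fraction of the weight. By a union bound, any $d+1$ or fewer heavy pairs hold together in some cell.

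Helly's theorem states that a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does. Thus the open halfspaces $\{w:w\cdot x_i<w\cdot x_j\}$, over all heavy $(i,j)$, have a common point. Their intersection is open, so it contains a generic vector. The learner guesses the ranking of that vector.

No returned pair is heavy. Each counterexample therefore halves at least a $1/(d+1)$ fraction of the weight. The target's cell retains weight at least $2^{-k}$. After $T$ counterexamples,
$$2^{-k}\le n^{2d}\left(1-\frac1{2d+2}\right)^T,$$
which gives the first bound.

The second bound is the centroid argument for order polytopes (see Kahn and Linial, 1991). Maintain the set of $v\in[0,1]^n$ with $v_i\le v_j$ for every returned pair $(i,j)$. Guess the order of the coordinates of its centroid, breaking ties arbitrarily.

By Grünbaum (1960), a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each counterexample therefore removes at least that fraction. The volume never falls below $1/n!$, so the cost is at most $e\ln(n!)$. ∎

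### Proof of Lemma 7

Include $\mathbf e_1,\dots,\mathbf e_d$ among the items, and consider the cycle $(1,2),\dots,(d-1,d),(d,1)$. For each link, there is a generic target for which that link alone is false. Choose one of these $d$ targets uniformly.

The teacher returns the first link contradicted by the guess, for as long as doing so respects the budget $k$. Afterwards it answers truthfully.

Consider the play in which the budget is ignored, which is independent of the target. Among its first $T=\lfloor d(k+1)/2\rfloor$ answers, at most $d/2$ links occur more than $k$ times. With probability at least $1/2$, all $T$ answers are therefore legal and occur in the real play. The expected cost is at least $T/2\ge dk/4$. ∎
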